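# A Regularized Leader with Bounded Regret against the Dirichlet(4) Universal Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's universal portfolio requires integrating over the simplex. Van Erven, Van der Hoeven, Kotłowski and Koolen asked whether a convex minimization can replace that integral. The deterministic polynomial-time methods found since have regret of the optimal order, but their wealth guarantees fall below Cover's by a factor $T^{\Theta(d)}$ for $d$ assets and $T$ rounds. We give a follow-the-regularized-leader (FTRL) rule that loses only a factor independent of $T$. For every $\alpha\ge4$ and every market, it earns at least $3^{-4(d-1)/\alpha}$ times the wealth of the Dirichlet($\alpha$) universal portfolio, using $\tilde O(d^2(t+d))$ operations in round $t$. If $T$ is known, a mixture of $O(\ln\ln T)^d$ such rules comes within an additive $12d$ of the minimax regret. The method extends to arbitrary $\eta$-exp-concave losses on any $n$-dimensional polytope or convex body with a self-concordant barrier. There it has regret at most $\frac{n}{2\eta}\ln T+O(1)$ against each fixed interior comparator, and this coefficient is optimal. No bound on the gradients is assumed.

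## 1. Introduction

In online portfolio selection (Cover, 1991), an investor picks in each round $t$ a portfolio $w_t$ from the probability simplex in $\mathbb R^d$, $d\ge2$. The market then reveals a nonzero vector of returns $x_t\in\mathbb R^d_+$. Write $f_t(w)=-\ln(w^\top x_t)$ and $L_t=\sum_{s\le t}f_s$. The investor's wealth and regret are

$$S_T=\prod_{t=1}^T w_t^\top x_t,\qquad \mathrm{Regret}_T(u)=-\ln S_T-L_T(u),\qquad \mathrm{Regret}_T=\max_u\mathrm{Regret}_T(u).$$

The universal portfolio with the symmetric Dirichlet($\alpha$) prior plays the posterior mean and earns

$$U_T^\alpha=\mathbb E_{w\sim\mathrm{Dir}(\alpha)}\big[e^{-L_T(w)}\big].$$

For any $\alpha$, its regret against a fixed interior portfolio is at most $\frac{d-1}2\ln T+O(1)$. For $\alpha=1/2$ this holds uniformly over the simplex (Cover and Ordentlich, 1996), and the coefficient cannot be improved (Ordentlich and Cover, 1998). The known exact implementation is exponential in $d$. Kalai and Vempala (2002) approximate the case $\alpha=1$ in polynomial time by random sampling.

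Van Erven et al. (2020) asked whether FTRL with the log barrier $R(w)=-\sum_i\ln w_i$ has regret $O(d\ln T)$. They also asked for new tools to analyse FTRL, and identified the sum of squared local norms of the gradients as the obstacle. Zimmert et al. (2022) showed that the regret of this algorithm can be exponential in $d$. Jézéquel et al. (2022) recovered the optimal order by adding a volumetric barrier, and Jouanne et al. (2026) did so at a cost per round independent of $T$.

Table 1 summarizes these results. The coefficient of $\ln T$ in the regret is an exponent in the wealth, so the last two guarantees are weaker than Cover's by a factor $T^{\Theta(d)}$.

**Table 1: Worst-case regret and total run-time without bounded gradients ($T\ge d$)**

| Method | Regret | Run-time | Deterministic | References |
|---|---|---|---|---|
| Universal, $\alpha=\frac12$ | $\frac{d-1}2\ln T+O(1)$ | $O(T^d)$ | Yes | Cover and Ordentlich (1996) |
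| Sampled, $\alpha=1$ | $(d-1)\ln T+O(1)$ | $\mathrm{poly}(d,T)$ | No | Kalai and Vempala (2002) |
| BISONS | $O(d^2\ln^2T)$ | $\tilde O(\mathrm{poly}(d)\,T)$ | Yes | Zimmert et al. (2022) |
| VB-FTRL | $30(d-1)\ln(T+16d)$ | $\tilde O(d^2T^2)$ | Yes | Jézéquel et al. (2022) |
| Compressed losses | $209d\ln T+O(d\ln d)$ | $\mathrm{poly}(d)\,T$ | Yes | Jouanne et al. (2026) |
| Rule (1), $\alpha=4$ | $4(d-1)\ln(1+\frac Td)+2d$ | $\tilde O(d^2T^2)$ | Yes | Theorem 1 |
| Mixture, $T$ known | $\frac{d-1}2\ln(1+\frac Td)+11d$ | $O(\ln\ln T)^d\,\tilde O(d^2T^2)$ | Yes | Theorem 2 |

Let $A=\binom{I}{-\mathbf 1^\top}\in\mathbb R^{d\times(d-1)}$. We study the rule

$$w_{t+1}=\arg\min_w\Big\{L_t(w)+(\alpha-1)R(w)+\tfrac12\ln\det\Big(A^\top\big[\nabla^2L_t(w)+(\alpha-\tfrac72)\nabla^2R(w)\big]A\Big)\Big\},\tag{1}$$

which minimizes a convex function over the relative interior of the simplex.

**Theorem 1** *Let $\alpha\ge4$. The following hold for every $T$ and every sequence of returns.*

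*(a) Rule (1) earns $S_T\ge3^{-4(d-1)/\alpha}\,U_T^\alpha$.*

*(b) For $\alpha=4$ and every portfolio $u$ with positive entries,*

$$\mathrm{Regret}_T(u)\le\frac{d-1}2\ln\Big(1+\frac{2T}{d-1}\Big)+4\sum_{i=1}^d\ln\frac1{du_i}+\frac12\ln d,$$

*and $\mathrm{Regret}_T\le4(d-1)\ln(1+T/d)+2(d-1)$.*

*(c) For $\varepsilon\in(0,1]$, there is a deterministic implementation that uses $O(d^2(t+d)\ln(2t/\varepsilon))$ arithmetic operations in round $t$ and earns at least $e^{-\varepsilon}$ times the wealth of (1).*

Thus the regret against the universal portfolio itself is $O(d/\alpha)$, on each individual market and for all time. We know of no earlier deterministic polynomial-time algorithm with such a guarantee.

The determinant in (1) is Vaidya's (1996) volumetric barrier, and its use for portfolios is due to Jézéquel et al. (2022), the closest earlier work. They give the log-determinant weight $7/2$, and their analysis requires a weight above $4/5$. The weight $1/2$ used here is that of Laplace's approximation and of the estimator of Wallace and Freeman (1987). At this weight the second-order terms in the analysis cancel exactly, so they leave nothing to absorb the higher-order errors.

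Our remedy is to make the barrier heavier outside the determinant than inside it. We show that a fixed surplus of $5/2$ pays for every error in the round where it occurs. No sum of local norms has to be bounded.

Theorem 1 does not cover the priors $\alpha=1$ and $\alpha=1/2$, which put more mass near the boundary. A mixture reaches the minimax regret up to $O(d)$, at a cost exponential in $d$.

**Theorem 2** *Suppose $T$ is known, and let $J=1+15\ln\big(1+\frac1{14}\ln(1+T/d)\big)$. A mixture of at most $J^d$ copies of (1), each with an added linear term, has*

$$\mathrm{Regret}_T\le\tfrac{d-1}2\ln(1+T/d)+11d.$$

*Every algorithm has worst-case regret at least $\frac{d-1}2\ln(1+T/d)-d$.*

The argument also applies beyond portfolios. Let $K$ be a convex body in the unit ball of $\mathbb R^n$. Consider losses $f_t$ that are finite on its interior and $\eta$-exp-concave for a known $\eta>0$, meaning that $e^{-\eta f_t}$ is concave. Exponential weights guarantees regret $\frac n\eta(1+\ln(T+1))$ by integration, while the bound for Online Newton Step depends on the size of the gradients (Hazan et al., 2007). Tseng et al. (2025) extended VB-FTRL to the special case of quantum states under logarithmic loss.

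**Theorem 3** *Suppose that $K$ has a given $\nu$-self-concordant barrier, or that $K$ is a polytope and $\nu=n$. Rule (12) below uses one subgradient and one convex minimization per round.*

*(a) For every $u\in K$ at distance $\Delta>0$ from the boundary,*

$$\eta\,\mathrm{Regret}_T(u)\le\frac n2\ln\Big(1+\frac{T}{n\Delta^2}\Big)+4\nu\ln\frac3\Delta+\frac12.$$

*If $K$ contains a ball of radius $r$, then $\eta\,\mathrm{Regret}_T=O((n+\nu)\ln(2T/r))$.*

*(b) If $K$ is the unit ball, $n\ge2$, and the barrier is $-\ln(1-\|v\|^2)$, then*

$$\eta\,\mathrm{Regret}_T\le\frac{n-1}2\ln\Big(1+\frac{2(T+1)}{n-1}\Big)+5\ln(T+2)+\frac32.$$

*(c) For every nonempty open set of comparators in $K$, every algorithm has worst-case regret at least $\frac n{2\eta}\ln T-O(1)$ against that set as $T\to\infty$.*

Two questions remain open. One is whether Theorem 1(a) has a deterministic polynomial-time analogue for $\alpha=1$, with a factor $e^{-O(d)}$. The other is whether its guarantee can be had at a cost per round independent of $T$.

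## 2. Technical Discussion

We work in the interior of a convex body $K\subset\mathbb R^n$, and call an affine function *positive* if it is positive there. For interior points $v,v'$, put $\delta=v'-v$ and

$$D_G=G(v')-G(v)-G'(v;\delta),$$

where $G'(v;\delta)$ is the one-sided directional derivative.

Let $\omega(z)=z-\ln(1+z)$, with $\omega(z)=\infty$ for $z\le-1$. The ratio $\omega(z)/z^2$ is decreasing, and

$$\omega(z)\ge\frac{z^2}{2(1+z)}\quad(z\ge0),\qquad \omega(z)\ge\frac{z^2}2\quad(z\le0).\tag{2}$$

Our cumulative losses will have the form

$$F(v)=\frac\mu2\|v\|^2-\sum_jc_j\ln\ell_j(v),\qquad\nabla^2F\succ0,\tag{3}$$

with $\mu,c_j\ge0$ and finitely many positive affine $\ell_j$. Define

$$V_F=\tfrac12\ln\det\nabla^2F,\qquad a_j=\frac{\nabla\ell_j}{\ell_j(v)},\qquad z_j=a_j^\top\delta,\qquad\sigma_j=c_j\,a_j^\top\nabla^2F(v)^{-1}a_j\in[0,1].$$

We need three standard facts about the volumetric barrier:

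$$\nabla V_F(v)=-\sum_j\sigma_ja_j,\qquad \delta^\top\nabla^2V_F(v)\delta\le3\sum_j\sigma_jz_j^2,\qquad D_{V_F}\ge\sum_j\sigma_j\omega(z_j)\ge0.\tag{4}$$

To verify them, let $H(s)=\nabla^2F(v+s\delta)=\mu I+\sum_jc_ja_ja_j^\top/(1+sz_j)^2$. Differentiating $\frac12\ln\det H(s)$ gives the first fact. The second derivative is at most $\frac12\operatorname{tr}(H^{-1}H'')$, which gives the second. By the Cauchy–Binet formula, $\det H(1)/\det H(0)=\mathbb E\prod_{j\in S}(1+z_j)^{-2}$ for a random set $S$ with $\Pr(j\in S)=\sigma_j$. Jensen's inequality then gives the third. In particular, $V_F$ is convex.

### 2.1. Regret Bounded by a Determinant

We measure the move from $v$ to $v'$ by

$$\rho_+=\sup_\ell\frac{\ell(v')}{\ell(v)}-1,\qquad\rho_-=1-\inf_\ell\frac{\ell(v')}{\ell(v)},$$

where $\ell$ ranges over positive affine functions. Call a convex function $\Omega$ *admissible* if it tends to infinity at the boundary of $K$ and, for all $v,v'$,

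$$D_\Omega\ge2\omega(\rho_+)+\frac{\rho_-\rho_+}{1+\rho_+}.\tag{5}$$

**Lemma 4** *Let $F_0$ have the form (3), let $\Omega$ be admissible, and let each $f_t$ be the negative logarithm of a positive affine function. Put*

$$F_t=F_0+\sum_{s\le t}f_s,\qquad\phi_t=F_t+V_{F_t}+\Omega,\qquad v_{t+1}=\arg\min\phi_t.$$

*Then $f_t(v_t)\le\min\phi_t-\min\phi_{t-1}$ for every $t$. Consequently*

$$\sum_{t=1}^Tf_t(v_t)\le\min\phi_T-\min\phi_0.$$

**Proof** Each $\phi_t$ is strictly convex and tends to infinity at the boundary, so it has a unique minimizer. Write $v=v_t$, $F=F_{t-1}$ and $f_t=-\ln\ell$. Fix any interior $v'$, and set

$$z=\frac{\ell(v')}{\ell(v)}-1,\qquad\sigma=\nabla f_t(v')^\top\nabla^2F(v')^{-1}\nabla f_t(v').$$

Since $\nabla^2f_t=\nabla f_t\nabla f_t^\top$, the new loss raises $V_F(v')$ by $\frac12\ln(1+\sigma)$. Optimality of $v$ gives $\phi_{t-1}'(v;\delta)\ge0$, and $D_{V_F}\ge0$ by (4). Hence

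$$\phi_t(v')-\phi_{t-1}(v)-f_t(v)\ge D_\Omega+D_F+\tfrac12\ln(1+\sigma)-\ln(1+z).\tag{6}$$

It suffices to show that the right-hand side is nonnegative. This is clear if $z\le0$, so let $z>0$. Put

$$y=\frac z{1+z},\qquad\kappa=1-\rho_-\in[0,1],\qquad q=\delta^\top\nabla^2F(v')\delta=\mu\|\delta\|^2+\sum_j\frac{c_jz_j^2}{(1+z_j)^2}.$$

As $1+z_j\ge\kappa$, the bounds (2) give

$$D_F=\frac\mu2\|\delta\|^2+\sum_jc_j\omega(z_j)\ge\frac{\kappa^2q}2.$$

Next, $\nabla f_t(v')^\top\delta=-y$, so $\sigma\ge y^2/q$ by Cauchy–Schwarz. Thus $\ln(1+\sigma)\ge\sigma/(1+\sigma)\ge y^2/(q+y^2)$. The AM–GM inequality now eliminates $q$:

$$D_F+\tfrac12\ln(1+\sigma)\ge\frac{\kappa^2(q+y^2)}2+\frac{y^2}{2(q+y^2)}-\frac{y^2}2\ge\kappa y-\frac{y^2}2.$$

So the right-hand side of (6) is at least

$$D_\Omega-\big(\ln(1+z)-y\big)-\frac{y^2}2-\rho_-y.$$

Both $\ln(1+z)-y=\int_0^z\frac{s\,ds}{(1+s)^2}$ and $\frac{y^2}2=\int_0^z\frac{s\,ds}{(1+s)^3}$ are at most $\int_0^z\frac{s\,ds}{1+s}=\omega(z)$. Since $z\le\rho_+$, condition (5) completes the proof. ∎

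For portfolios we follow Van Erven et al. (2020) and use coordinates $w=Av+e_d$, with $n=d-1$. The positive affine functions are then $w\mapsto x^\top w$ with $x\ge0$, $x\ne0$. For $w'\ne w$, the extremes defining $\rho_+$ and $\rho_-$ are therefore attained at two different coordinates, and

$$D_R=\sum_i\omega(w_i'/w_i-1)\ge\omega(\rho_+)+\omega(-\rho_-).$$

With $y=\rho_+/(1+\rho_+)$, (2) gives

$$\rho_-y\le\frac{y^2}4+\rho_-^2\le\tfrac12\omega(\rho_+)+2\omega(-\rho_-).$$

Hence $\frac52R$ is admissible, and it remains so when a linear function is added. Rule (1) is the case $\Omega=\frac52R$, $F_0=\lambda R$ of Lemma 4, where $\lambda=\alpha-\frac72$.

Let $p_{t,i}=x_{t,i}w_i/(x_t^\top w)$. Taking Hessians in $v$, Jensen's inequality and the rank-one determinant formula give

$$\nabla^2f_t\preceq A^\top\operatorname{diag}(p_{t,i}/w_i^2)A\preceq\nabla^2R,\qquad\det\big(A^\top\operatorname{diag}(h)A\big)=\prod_ih_i\sum_i\frac1{h_i}.\tag{7}$$

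It follows that

$$\phi_0=\alpha R(w)+\tfrac12\ln\|w\|^2+\tfrac n2\ln\lambda,\qquad\min\phi_0=(\alpha d-\tfrac12)\ln d+\tfrac n2\ln\lambda.\tag{8}$$

The rest of the paper derives the three theorems from Lemma 4.

### 2.2. Comparing with the Universal Portfolio

To prove Theorem 1(a), we show that Laplace's approximation never underestimates $U_T^\alpha$ by much. Barvinok and Rudelson (2024) give a related determinant estimate for volumes of polyhedra. We use two known results.

- *The geometric Brascamp–Lieb inequality* (Ball, 1989). If unit vectors $\theta_j$ and weights $\tau_j>0$ satisfy $\sum_j\tau_j\theta_j\theta_j^\top=I$, then for nonnegative integrable $g_j$,
$$\int_{\mathbb R^n}\prod_jg_j(\theta_j^\top\xi)^{\tau_j}d\xi\le\prod_j\Big(\int_{\mathbb R}g_j\Big)^{\tau_j}.$$
- *Stirling's formula.* For $x>0$, $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\zeta(x)}$, where $\zeta$ is decreasing and $0<\zeta(x)<1/(12x)$.

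Write $\psi_T=L_T+(\alpha-1)R=-\sum_jb_j\ln\ell_j$, with $b_j\in\{1,\alpha-1\}$. Then

$$U_T^\alpha=\frac1Z\int_Ke^{-\psi_T}dv,\qquad Z=\frac{\Gamma(\alpha)^d}{\Gamma(\alpha d)}\ge\Big(\frac{2\pi}\alpha\Big)^{n/2}d^{1/2-\alpha d}.$$

Let $v^*$ minimize $\psi_T$, and put $M=\nabla^2\psi_T(v^*)$ and $h_j=M^{-1/2}\nabla\ell_j/\ell_j(v^*)$. Discard any $j$ with $h_j=0$. Then $\sum_jb_jh_j=0$ and $\sum_jb_jh_jh_j^\top=I$. The first identity gives

$$\psi_T(v^*+M^{-1/2}\xi)-\psi_T(v^*)=\sum_jb_j\,\omega(h_j^\top\xi).$$

By (7), $k_j=\|h_j\|^{-2}\ge\alpha-1$. Apply Brascamp–Lieb with

$$\theta_j=h_j/\|h_j\|,\qquad\tau_j=b_j/k_j,\qquad g_j(s)=\exp\big(-k_j\,\omega(s/\sqrt{k_j})\big).$$

Here $\sum_j\tau_j=n$ and $\int g_j=e^{k_j}\Gamma(k_j)k_j^{1/2-k_j}\le\sqrt{2\pi}\,e^{1/(12k_j)}$. Therefore

$$Z\,U_T^\alpha\le(2\pi)^{n/2}e^{n/(12(\alpha-1))}\,e^{-\psi_T(v^*)}(\det M)^{-1/2}.$$

Since $\nabla^2F_T(v^*)\preceq M$, the product of the last two factors is at most $e^{-\phi_T(v^*)}$. Lemma 4 and (8) now give

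$$S_T\ge e^{\min\phi_0-\phi_T(v^*)}\ge\Big(1-\frac7{2\alpha}\Big)^{n/2}e^{-n/(12(\alpha-1))}\,U_T^\alpha.$$

For $\alpha\ge4$, convexity gives $-\frac12\ln(1-\frac7{2\alpha})\le\frac2\alpha\ln8$. Also $\frac1{12(\alpha-1)}\le\frac1{9\alpha}$. As $2\ln8+\frac19<4\ln3$, Theorem 1(a) follows. ∎

### 2.3. Comparing with Constant Portfolios

Take $\alpha=4$, so that $\lambda=\frac12$. For an interior portfolio $u$, put $N_i=\frac12+\sum_tp_{t,i}$, with $p_{t,i}$ evaluated at $u$. Then $\sum_{j\ne i}N_j\le T+\frac n2$. By (7) and AM–GM,

$$\det\nabla^2F_T(u)\le e^{2R(u)}\sum_iu_i^2\prod_{j\ne i}N_j\le e^{2R(u)}\Big(\frac Tn+\frac12\Big)^n.$$

Hence $\phi_T(u)\le L_T(u)+4R(u)+\frac n2\ln(\frac Tn+\frac12)$. Subtracting (8) proves the first bound of Theorem 1(b).

For the second, let $\bar u$ minimize $L_T+R$ and put $m=T+d$. Stationarity at $\bar u$ reads $1+\sum_tp_{t,i}=m\bar u_i$. So $\bar u_i\ge1/m$, and (7) gives $\det\nabla^2F_T(\bar u)\le m^ne^{R(\bar u)}$. By convexity, every portfolio $w$ satisfies

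$$L_T(\bar u)-L_T(w)\le\sum_i\Big(\frac1{\bar u_i}-m\Big)(\bar u_i-w_i)=d-\sum_i\frac{w_i}{\bar u_i}\le n.$$

Therefore

$$\phi_T(\bar u)\le\min L_T+n+\tfrac72R(\bar u)+\tfrac n2\ln m.\tag{9}$$

Some coordinate of $\bar u$ is at least $1/d$, so $R(\bar u)\le n\ln m+\ln d$. Subtracting (8) yields $\mathrm{Regret}_T\le4n\ln(m/d)+n(1+\frac12\ln2)$. ∎

### 2.4. Run-time

As in Jézéquel et al. (2022), we use Newton-type steps started from the previous portfolio. Write $\phi_t=\psi_t+V_{F_t}$ with $\psi_t=L_t+(\alpha-1)R$. At the current point $v$, let

$$M=\nabla^2\psi_t(v),\qquad g=\nabla\phi_t(v),\qquad\gamma^2=g^\top M^{-1}g,\qquad G=\phi_t(v)-\min\phi_t.$$

By (4), computing $M$, $g$ and $M^{-1}g$ takes $O(d^2(t+d))$ operations.

All logarithms in $\psi_t$ have weight at least one. So a displacement $\delta$ with $r^2=\delta^\top M\delta$ has $|z_j|\le r$ for all $j$. Since $\omega(z)/z^2$ is decreasing, this gives $D_{\phi_t}\ge\omega(r)$. Applied to the displacement towards the minimizer, it yields $0\le G\le\gamma r-r^2/(2+2r)$. Thus

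$$\gamma\le\tfrac14\quad\Longrightarrow\quad r\le4\gamma\ \text{ and }\ G\le4\gamma^2.\tag{10}$$

Take the step $\delta=-M^{-1}g/(16\max\{1,\gamma^2\})$, which has $\delta^\top M\delta\le1/256$. Along it, (4) gives $\nabla^2\phi_t\preceq4\nabla^2\psi_t\preceq16M$. So the step decreases $\phi_t$ by at least

$$\min\{1,\gamma^2\}/32\ge\min\{1/512,\ G/128\}.$$

In particular $\min\{1,\gamma^2\}\le32G$. From an initial gap of $O(1)$, we therefore reach $\gamma\le\varepsilon/(8(t+1)^2)$ within $O(\ln(2t/\varepsilon))$ steps. We play the resulting point $\tilde v_{t+1}$, starting from the uniform portfolio $\tilde v_1=v_1$.

By (7) and (10), $f_t(\tilde v_t)\le f_t(v_t)+\varepsilon/(2t^2)$, and these errors sum to less than $\varepsilon$. It remains to check the initial gap. By (7), adding $f_t$ raises the volumetric term by at most $\frac12\ln(1+1/\lambda)\le\frac12\ln3$. Lemma 4 then gives

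$$\phi_t(\tilde v_t)-\min\phi_t\le\big[\phi_{t-1}(\tilde v_t)-\min\phi_{t-1}\big]+\big[f_t(\tilde v_t)-f_t(v_t)\big]+\tfrac12\ln3=O(1).$$

This proves Theorem 1(c). ∎

### 2.5. Minimax Regret from a Mixture

We guess the order of magnitude of each coordinate of the best portfolio. The smaller a coordinate is, the less it contributes to the determinant, so the rougher the guess may be.

Let $\kappa_0=0$ and $\kappa_{j+1}=\frac{15}{14}\kappa_j+1$, and keep the indices $j$ with $\kappa_j\le\ln(m/d)$. Since $\kappa_j=14((15/14)^j-1)$, at most $J$ are kept. Give them probabilities $\pi_j\propto e^{-j/4}$, so that $\ln(1/\pi_j)\le j/4+\ln5$.

For each tuple $(j_1,\dots,j_d)$, invest a fraction $\prod_i\pi_{j_i}$ of the initial capital in rule (1) with $\alpha=4$ and the added term

$$\Lambda(w)=4d\sum_ie^{\kappa_{j_i}}w_i.$$

Lemma 4 applies to each copy. For $w,b>0$ we have $-\ln w+bw\ge1+\ln b$. With (8) and $\|w\|^2\ge1/d$, this gives

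$$\min(\phi_0+\Lambda)\ge4d+(4d-\tfrac12)\ln d+4\sum_i\kappa_{j_i}-\tfrac n2\ln2.$$

Put $q_i=-\ln(d\bar u_i)\le\ln(m/d)$. By (9), the regret of the copy is at most

$$\frac n2\ln\frac md+n\big(1+\tfrac12\ln2\big)+\sum_i\big(\tfrac72q_i-4\kappa_{j_i}\big)+\Lambda(\bar u)-4d.\tag{11}$$

Consider the copy in which $j_i$ is the largest index with $\kappa_{j_i}\le\max\{q_i,0\}$. For this copy,

$$\Lambda(\bar u)\le4\sum_i\max\{1,d\bar u_i\}\le8d,$$

and

$$\tfrac72q_i-4\kappa_{j_i}\le\tfrac72\kappa_{j_i+1}-4\kappa_{j_i}=\tfrac72-\tfrac14\kappa_{j_i}\le\tfrac72-\tfrac14j_i.$$

Adding $\sum_i\ln(1/\pi_{j_i})$ to (11) bounds the regret of the mixture by $\frac n2\ln\frac md+10.5d$. Implementing each copy as in Section 2.4, with $\varepsilon=1$, adds at most $1\le d/2$. The initial minimization takes $O(m)$ extra steps per copy, because $\Lambda\le4m$ at the uniform portfolio.

The lower bound is Shtarkov's (1987) argument. On returns in $\{e_1,\dots,e_d\}$, the expected wealths of any algorithm sum to one over the $d^T$ sequences. Its worst-case expected regret is therefore at least the logarithm of the sum of the optimal wealths.

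Group the sequences by their counts $(T_1,\dots,T_d)$. By Stirling's formula and AM–GM, each group contributes

$$\frac{T!}{\prod_iT_i!}\prod_i\Big(\frac{T_i}T\Big)^{T_i}\ge\frac{\sqrt{2\pi T}}{\prod_i\big(e\sqrt{T_i+1}\big)}\ge e^{-d}\Big(1+\frac Td\Big)^{-n/2}.$$

There are $\binom{T+n}n\ge(1+T/d)^n$ groups, which proves Theorem 2. ∎

### 2.6. General Exp-concave Losses without Bounded Gradients

We need a convex barrier $B$ on $K$ with two properties, where $\rho=\max\{\rho_+,\rho_-\}$:

- **(B1)** $D_B\ge\omega(\rho)$ for all interior $v,v'$.
- **(B2)** $B(\gamma v+(1-\gamma)u)\le B(v)+\nu\ln(1/\gamma)$ for all interior $v$, all $u\in K$ and $\gamma\in(0,1]$.

By (2), the right-hand side of (5) is at most $2\omega(\rho)+\rho^2/(1+\rho)\le4\omega(\rho)$. So (B1) makes $4B$ admissible.

**Self-concordant barriers.** For a $\nu$-self-concordant barrier, let $r^2=\delta^\top\nabla^2B(v)\delta$. It is standard that (B2) holds, that $D_B\ge\omega(r)$, and that $v+\delta\in K$ whenever $r\le1$ (Nesterov and Nemirovskii, 1994; Nesterov, 2004). The last fact implies $\rho\le r$, and (B1) follows.

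**Polytopes.** Let the facets be given by positive affine functions $\ell_j$, and let $c$ range over probability vectors. Define

$$B(v)=\max_c\ \tfrac12\ln\det\sum_jc_ja_ja_j^\top.$$

Up to a constant, this is the negative log-volume of the largest inscribed ellipsoid centred at $v$. Lee and Sidford (2014) use a smooth relative of it. It tends to infinity at the boundary and is convex by (4). It satisfies (B2) with $\nu=n$, because $\ell_j(\gamma v+(1-\gamma)u)\ge\gamma\ell_j(v)$.

For (B1), Danskin's theorem provides a maximizer $c$ at $v$ whose volumetric barrier has directional derivative $B'(v;\delta)$. Put $M=n\sum_jc_ja_ja_j^\top$. The optimality conditions for $c$ say that $a_j^\top M^{-1}a_j\le1$, with equality if $c_j>0$ (Kiefer and Wolfowitz, 1960). Thus $\sigma_j=nc_j$, and

$$r^2:=\delta^\top M\delta=\sum_j\sigma_jz_j^2\ge\max_jz_j^2.$$

By (4) and the monotonicity of $\omega(z)/z^2$, we get $D_B\ge\sum_j\sigma_j\omega(z_j)\ge\omega(r)$. By Farkas' lemma, every positive affine function is a nonnegative combination of the $\ell_j$. Hence $\rho\le r$.

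**The algorithm.** Given a subgradient $g_t$ of $f_t$ at $v_t$, define

$$\hat\ell_t(v)=1-\eta\,g_t^\top(v-v_t).$$

Concavity of $e^{-\eta f_t}$ gives $\hat\ell_t(v)\ge e^{\eta(f_t(v_t)-f_t(v))}$. So $\hat\ell_t$ is positive, and $\eta\,\mathrm{Regret}_T(u)\le\sum_t\ln\hat\ell_t(u)$. We play

$$v_{t+1}=\arg\min\big\{F_t+V_{F_t}+4B\big\},\qquad F_t(v)=\tfrac12\|v\|^2-\sum_{s\le t}\ln\hat\ell_s(v).\tag{12}$$

Since $\hat\ell_t(v_t)=1$, Lemma 4 gives, for every interior $u$,

$$\sum_t\ln\hat\ell_t(u)\le\frac12+4\big(B(u)-\min B\big)+\frac12\ln\det\Big(I+\sum_t\hat a_t\hat a_t^\top\Big),\qquad\hat a_t=\frac{\nabla\hat\ell_t}{\hat\ell_t(u)}.\tag{13}$$

**Proof of Theorem 3** (a) Positivity gives $\|\hat a_t\|\le1/\Delta$, so the determinant is at most $(1+T/(n\Delta^2))^n$. Let $v$ minimize $B$. Then $u+\frac\Delta2(u-v)\in K$, and (B2) with $\gamma=\Delta/(2+\Delta)$ gives $B(u)-B(v)\le\nu\ln(3/\Delta)$. This proves the first bound.

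For the second, move an arbitrary comparator a fraction $1/(T+1)$ of the way to the centre of the inscribed ball. This lowers $\sum_t\ln\hat\ell_t$ by at most $T\ln(1+1/T)\le1$ and ensures $\Delta\ge r/(T+1)$.

(b) Let $u^*$ maximize $\sum_t\ln\hat\ell_t$ over the ball, and put $u=\frac T{T+1}u^*$. This again costs at most $1$, and $B(u)-\min B\le\ln(T+1)$.

Write $\hat\ell_t(v)=\hat\ell_t(0)(1+\xi_t^\top v)$ with $\|\xi_t\|\le1$. Then $\hat a_t=\beta_t\xi_t$, where $\beta_t=1/(1+\xi_t^\top u)$. Optimality of $u^*$ in the direction of the origin gives $\sum_t\hat\ell_t(0)/\hat\ell_t(u^*)\le T$. Hence $\sum_t\beta_t\le T+1$.

Let $e$ be a unit vector whose span contains $u$. Along $e$ we have $\sum_t(e^\top\hat a_t)^2\le(T+1)^2$. The component of $\hat a_t$ orthogonal to $e$ has squared norm at most

$$\beta_t^2\big(1-(e^\top\xi_t)^2\big)\le2\beta_t^2\big(1-|e^\top\xi_t|\big)\le2\beta_t.$$

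By Hadamard's inequality and AM–GM, the determinant in (13) is at most $(T+2)^2\big(1+\frac{2(T+1)}{n-1}\big)^{n-1}$. This gives the bound.

(c) Enclose $K$ in the interior of a simplex with barycentric coordinates $b_0,\dots,b_n$, and use the $\eta$-exp-concave losses $-\frac1\eta\ln b_i$. Repeat the counting argument of Section 2.5, keeping only the groups whose normalized counts are the coordinates of a point in the given open set. For large $T$ there are $\Omega(T^n)$ such groups, and each contributes $\Omega(T^{-n/2})$. ∎
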